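# The Exact Price of an Increasing Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to obtain an anytime policy for the Bayesian multi-armed bandit is to pull the arm with the largest Gittins index while the discount factor grows like $1-1/t$. Farias and Gutin bounded the Bayes risk of such a policy by $O(\log^3T)$ when the optimal risk is $O(\log^2T)$. They conjectured that the extra logarithm comes from their analysis.

We determine the worst-case loss for a fixed number $A\ge2$ of arms drawn independently from a common prior, with mean rewards in $[0,1]$. For every such prior, the Bayes risk is within a factor $O((\log T)^{1-1/A})$ of the optimal risk for a known horizon $T$. This is tight: we construct one prior under which the optimal risk is $\Theta(\log^2T)$ and the policy's risk is $\Theta(\log^{3-1/A}T)$. The construction has bounded rewards but lies outside the one-parameter exponential families. We also show that no nondecreasing sequence of discount factors chosen independently of the prior improves the exponent $1-1/A$.

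**Keywords:** multi-armed bandits; Gittins index; Bayes risk; lower bounds

## 1. Introduction

The Gittins index solves the Bayesian multi-armed bandit problem when rewards are discounted at a fixed rate $\gamma$. An agent who wants small regret at every horizon can instead let the effective horizon $1/(1-\gamma)$ grow in proportion to the elapsed time. We call this a *linear schedule*. It is the principle behind the Optimistic Gittins Index algorithm of Farias and Gutin.

Their Proposition 1 supports the principle with an $O(\log^3T)$ bound on the Bayes risk of exact Gittins indices under a doubling schedule. Its proof needs little about the prior beyond the existence of a policy with risk $O(\log^2T)$, which Lai (1987) provides for smooth priors on exponential families. We ask how much of the extra factor $\log T$ can be removed in this generality. There are two obstacles.

*Retained data.* The policy does not restart when its discount factor changes. A better upper bound must show that old data help, with no assumption on how quickly rewards reveal an arm's mean.

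*Symmetric arms.* All arms have the same prior. If a lower bound plants a type of arm that misleads the policy, then with some probability every arm has that type, and the optimal policy suffers too.

Our contributions, for a common prior and a fixed $A\ge2$, are as follows.

- For every prior with means in $[0,1]$, a linear schedule has risk at most $O((\log T)^{1-1/A})$ times the optimum (Theorem 1). In particular, $O(\log^3T)$ improves to $O(\log^{3-1/A}T)$ whenever the optimum is $O(\log^2T)$.
- One prior, which does not depend on $T$, attains these rates for all large $T$ (Theorem 2). Thus the conjecture of Farias and Gutin fails for general reward models. The example does not contradict it for the smooth exponential-family priors of Lai.
- Every nondecreasing schedule chosen without reference to the prior loses a factor $\Omega((\log T/\log\log T)^{1-1/A})$ for some prior and some horizon in $[\sqrt T,T]$ (Theorem 3).

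| Schedule | Priors on the arms | Worst-case ratio to the optimal risk |
|---|---|---|
| Linear | May differ, $A=2$ | $\Theta(\log T)$ |
| Linear | Common | $\Theta((\log T)^{1-1/A})$ |
| Any nondecreasing, fixed in advance | Common | $\Omega((\log T/\log\log T)^{1-1/A})$ |

Table 1: The loss from an increasing discount factor, over horizons up to $T$.

### 1.1. Relevant Literature

The index theorem is due to Gittins (1979). We rely on the formula of Whittle (1980) for the optimal value and on its interpretation through the running minimum of the index (Weber 1992, El Karoui and Karatzas 1993). Lattimore (2016) bounded the regret of finite-horizon Gittins indices for Gaussian arms. Kaufmann (2018) and Russo (2019) related Gittins-type indices to upper confidence bounds in parametric models.

The closest upper bound we know is Proposition 1 of Farias and Gutin. The closest lower bound is due to Besson and Kaufmann (2018), who show that geometric doubling costs a full factor $\log T$ when regret is polylogarithmic. Their algorithms discard all data at each doubling, so their argument does not apply here.

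Comparisons with the Bayes-optimal policy that hold for every prior are known for a different objective. Thompson sampling pulls suboptimal arms at most twice as often, in expectation, as any other policy (Guha and Munagala 2014 for two arms, Sellke and Valiant 2026 in general). That objective does not weight a pull by its regret.

### 1.2. Structure of the paper

Section 2 gives the model and the known facts we use. Section 3 recovers the $\log T$ guarantee. Section 4 improves it for a common prior, and Section 5 gives the lower bounds. Section 6 lists open questions. All lemmas are proved in the appendices.

## 2. Model and Preliminaries

There are $A\ge2$ arms with independent parameters $\theta_i$. Given $\theta_i$, the rewards of arm $i$ are i.i.d. with mean $\mu_i=\mu(\theta_i)\in[0,1]$. The prior is *common* if the $\theta_i$ have the same law. Let $\mu^*=\max_i\mu_i$. A policy $\pi$ pulls arm $\pi_t$ in period $t$ and incurs $r_t=\mu^*-\mu_{\pi_t}\ge0$. We write
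$$\mathrm{Regret}(\pi,T)=\sum_{t=1}^T\mathsf E r_t,\qquad \mathrm{Opt}(T)=\inf_\pi\mathrm{Regret}(\pi,T).$$
The state $y_{i,n}$ is the posterior of arm $i$ after $n$ pulls, and $m_{i,n}$ is the posterior mean of $\mu_i$. The joint state at the start of period $t$ is $y(t)$.

We describe a discount factor by its horizon $h\ge1$, so that $\gamma=1-1/h$. For a stopping time $\tau\le\infty$ that counts further pulls of an arm, put $\langle\tau\rangle=\sum_{0\le s<\tau}\gamma^s$. The Gittins index of an arm in state $y$ is
$$\nu_h(y)=\sup_{\tau\ge1}\frac{\mathsf E_y[\mu\langle\tau\rangle]}{\mathsf E_y\langle\tau\rangle}.\tag{1}$$
Let $W_h(y)$ be the least value of $\mathsf E\sum_{t\ge1}\gamma^{t-1}r_t$ from the joint state $y$, and let $W_h=W_h(y(1))$.

Let $H$ be independent of everything else, with $\mathbb P(H=s)=(1-\gamma)\gamma^s$ for $s\ge0$. Using a separate copy of $H$ for each variable, define
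$$Z^h_{i,n}=\min_{n\le s\le n+H}\nu_h(y_{i,s}).$$
We use two standard facts (Whittle 1980, Weber 1992, Gittins et al. 2011).

**Fact 1.** *For fixed $h$, every policy that always pulls an arm of largest index is optimal from every state. From the initial state, its expected discounted reward is $h\,\mathsf E\max_iZ^h_{i,0}$.*

**Fact 2.** *The index $\nu_h(y)$ is nondecreasing in $h$. For each real $\lambda$, the first time at which the index is at most $\lambda$ maximizes $\mathsf E_y[(\mu-\lambda)\langle\tau\rangle]$ over stopping times $\tau\ge0$.*

The next lemma restates Weber's prevailing-charge identity. It says that $Z$ is a calibrated forecast of the arm's mean.

**Lemma 1.** *The variable $Z=Z^h_{i,n}$ satisfies $\mathsf E[\mu_i\mid Z]=Z$. Also, $\mathsf E\max(Z,\lambda)\ge\mathsf E\max(m_{i,n},\lambda)$ for every $\lambda$.*

## 3. Gittins Indices and Increasing Discount Factors

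A *schedule* is a deterministic nondecreasing sequence $h_t\ge1$. Its policy $\pi^G$ pulls an arm with the largest index $\nu_{h_t}$ in period $t$, breaking ties by any nonanticipating rule. The schedule is *$\beta$-linear* if $t\le h_t\le\beta t$ for all $t$. This covers the three schedules of Farias and Gutin: $h_t=t$, $h_t=t+\alpha$ with $\alpha\ge0$, and $h_t=2^{\lfloor\log_2t\rfloor+1}$.

In this section the arms may have different priors.

**Lemma 2.**

*(a) If $h\le h'$, then $W_h(y)\le W_{h'}(y)\le(h'/h)W_h(y)$.*

*(b) Under any policy, $\mathsf EW_h(y(t))$ is nonincreasing in $t$.*

*(c) $W_T\le2\,\mathrm{Opt}(T)$.*

**Lemma 3.** *Under a $\beta$-linear schedule, for $1\le s\le u$,*
$$\sum_{t=s}^u\mathsf Er_t\le\big(1+\log\beta+2\log(u/s)\big)\,\mathsf EW_{\beta u}(y(s)).$$

Taking $s=1$ and $u=T$ and applying Lemma 2 gives the guarantee of Farias and Gutin in a form valid for every prior.

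**Proposition 1.** *Under a $\beta$-linear schedule, $\mathrm{Regret}(\pi^G,T)\le2\beta(1+\log\beta+2\log T)\,\mathrm{Opt}(T)$.*

Without a common prior, this order cannot be improved.

**Example 1 (Bernoulli).** Let $\epsilon=1/\log T$, with $T$ large. Arm 1 has a $\mathrm{Beta}(1,\epsilon)$ prior. Arm 2 has mean $0$ with probability $\beta\epsilon$ and mean $1$ otherwise. One pull of arm 2 identifies a best arm, so $\mathrm{Opt}(T)\le\beta\epsilon$.

After $t-1$ successes, arm 1 has posterior mean, and hence index, above $1-\epsilon/t$. By (1), the unpulled arm 2 has index at most $1-\beta\epsilon/h_t\le1-\epsilon/t$. So $\pi^G$ pulls arm 1 until its first failure, and
$$\mathrm{Regret}(\pi^G,T)\ge(1-\beta\epsilon)(1-\mathsf E\mu_1^T)=(1-\beta\epsilon)\Big(1-\prod_{n=1}^T\frac n{n+\epsilon}\Big)\ge\frac{1-\beta\epsilon}2.$$
The policy pays a small cost at each of about $\log T$ time scales to avoid paying a comparable cost once.

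## 4. Analysis and Regret Bounds

**Theorem 1.** *For each $\beta\ge1$ there is a constant $C_\beta$ such that, for every common prior with means in $[0,1]$, every $\beta$-linear schedule and every $T\ge2$,*
$$\mathrm{Regret}(\pi^G,T)\le C_\beta A^3(\log T)^{1-1/A}\,\mathrm{Opt}(T).$$

*Proof.* The value of $C_\beta$ may change from line to line. Let $\mathcal H$ be the set of powers of two in $[2A,T/2]$. Put $b_h=\lfloor h/(2A)\rfloor$ and $Y_h=\max_{j\ge2}Z^h_{j,0}$, and define
$$\begin{aligned}
U_h&=h\,\mathsf E[\mu^*-\max(\mu_1,Y_h)],\\
D_h&=\mathsf E[\max(\mu_1,Y_h)-\max(m_{1,b_h},Y_h)],\\
S(n)&=\mathsf E[\mu^*-\max_im_{i,n}].
\end{aligned}$$
By Fact 1, $U_h$ is the optimal discounted regret when $\mu_1$ is known. The term $D_h$ measures the loss from having only $b_h$ samples of that arm. Lemma 1 and Jensen's inequality give $0\le U_h\le W_h$.

The first step bounds the cost of committing to the arm that the policy has recently favored.

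**Lemma 4.** *Let $h\in\mathcal H$, and let $\ell$ be an arm pulled most often in periods $h,\dots,2h-1$. Then*
$$h\,\mathsf E[\mu^*-\mu_\ell]\le2^{12}\beta A^3\,(U_h-U_{h/2}+hD_h).$$

*Proof outline.* Whenever $\ell$ is pulled, every other index is at most its own. We compare with a fixed-discount policy that retires to arm $\ell$ at a calibrated threshold. Its regret after retirement is controlled by the change in its discounted regret between horizons $h/2$ and $h$. The full proof is in Appendix B.1.

From period $2h$ one could pull $\ell$ forever, so $\mathsf EW_{4\beta h}(y(2h))\le4\beta h\,\mathsf E[\mu^*-\mu_\ell]$. Apply Lemmas 3 and 4 to each block $[2h,4h)$ with $h\in\mathcal H$. These blocks cover the periods up to $T$ except for an initial segment shorter than $8A$, which Proposition 1 handles. We obtain
$$\mathrm{Regret}(\pi^G,T)\le C_\beta A^3\Big(\mathrm{Opt}(T)+\sum_{h\in\mathcal H}(U_h-U_{h/2})+\sum_{h\in\mathcal H}hD_h\Big).\tag{2}$$
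The first sum telescopes and is at most $W_T\le2\,\mathrm{Opt}(T)$. For the second sum we use an inequality of Young's type, which produces the exponent.

**Lemma 5.** *For $h\in\mathcal H$ and $\rho\ge1$,*
$$hD_h\le\frac{\rho^{A-1}}A\,hS(b_h)+\frac{W_h}\rho.$$

The proof is in Appendix B.2.

Any policy's action in period $t$ is determined by the first $t$ rewards of each arm and by independent randomization. Hence $\mathsf Er_t\ge S(t)$, and $\sum_{t\le T}S(t)\le\mathrm{Opt}(T)$. The function $S$ is nonincreasing by Jensen's inequality. The intervals $(b_{h/2},b_h]$ are disjoint, and each contains at least $b_h/2\ge h/(8A)$ integers. Therefore
$$\sum_{h\in\mathcal H}hS(b_h)\le8A\,\mathrm{Opt}(T).$$
Lemma 5 with $\rho=(\log_2T)^{1/A}$ now gives
$$\sum_{h\in\mathcal H}hD_h\le\Big(8\rho^{A-1}+\frac{2\log_2T}\rho\Big)\mathrm{Opt}(T)=10(\log_2T)^{1-1/A}\,\mathrm{Opt}(T).$$
Substituting into (2) completes the proof. ■

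## 5. A Matching Lower Bound

**Theorem 2.** *For every $A\ge2$ and $\beta\ge1$ there is a common prior, with rewards in $[0,1]$, such that for every $\beta$-linear schedule, as $T\to\infty$,*
$$\mathrm{Opt}(T)=\Theta(\log^2T),\qquad\mathrm{Regret}(\pi^G,T)=\Theta(\log^{3-1/A}T).$$

The construction has two types of arm. In suitable units, a *toll* arm costs a constant amount once. A *leak* arm costs a smaller amount at each of $L$ time scales, and the index policy prefers it throughout.

If each arm is a leak arm with probability $\delta$, the policy loses about $\delta L$. A better policy uses a leak arm only when it has no toll arm, and so loses about $1+\delta^AL$. At $\delta=L^{-1/A}$ the ratio has order $L^{1-1/A}$. To make one prior work for all horizons, we combine infinitely many such pairs.

**Levels.** Let $B=450(5+\log_2\beta)$. A *level* is specified by $a\in[1/2,5/8]$ and integers $L,N$ with $2^{2L}\le N\le2^{3L}$. Put
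$$\epsilon=2^{-2L},\qquad M=128N^2.$$
We take $L$ large enough that $M\ge2A$ and $(B+L)\epsilon\le1/4$. Each arm has a *label*, consisting of its level and type, and a hidden *defect* $x$.

- A toll arm has $x=1/M$ with probability $B\epsilon$, and $x=0$ otherwise.
- A leak arm has $x=2^{-k}/M$ with probability $\epsilon$ for each $k=0,\dots,L-1$, and $x=0$ otherwise.

A pull generates three independent variables: an *alarm*, which sounds with probability $x$, a sign $\xi\in\{-1,1\}$ with mean $-Nx$, and a fair sign $\zeta$. The reward is $a+\xi/4+\zeta v$, where $v\in(0,1/8)$ depends on the label and the alarm.

We choose the countably many values of $v$ one at a time, avoiding finitely many values at each step, so that the reward determines the label, the alarm, $\xi$ and $\zeta$. Rewards then lie in $[0,1]$, the first pull reveals the label, and
$$\mu=a-Nx/4\in[a-2^{-2L},a].$$

Call a leak arm *quiet* after $n\ge1$ pulls if no alarm has sounded and $-N\sum_{s\le n}\xi_s\le(n+M)/2$. The following three lemmas are proved in Appendix C.

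**Lemma 6.** *Suppose $h\le\beta(n+M)$. A leak arm that is quiet after $n$ pulls has a strictly larger index $\nu_h$ than a toll arm of the same level that has been pulled exactly once, without an alarm.*

**Lemma 7.** *Suppose $h_t\le\beta\max(t,M)$ for all $t\le2^LM$. Condition on all arms having this level, the arm pulled first being a leak arm, and the others being toll arms. Then the expected regret of $\pi^G$ in the first $2^LM$ periods is at least $2^{-A-4}N\epsilon L$.*

**Lemma 8.** *Suppose that different levels have disjoint ranges of means. There is a policy whose expected regret in periods $A+1,\dots,T$, given the labels, is at most*
$$\min\Big\{T2^{-2L},\ N\epsilon\Big(\frac\kappa4+CA(B+L)^22^{-L}\log T\Big)\Big\}.$$
*Here $C$ is an absolute constant, and the parameters are those of the best level present. We have $\kappa=B$ if some arm of that level is a toll arm, and $\kappa=L$ otherwise.*

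*Proof of Theorem 2.* Take $j_0$ large, depending on $A$ and $\beta$. For $j\ge j_0$, set
$$L_j=2^j,\qquad a_j=\tfrac12+2^{-j},\qquad\delta_j=L_j^{-1/A},\qquad p_j=\prod_{j_0\le i<j}\delta_i,\qquad N_j=\frac{L_j^2}{\epsilon_jp_j^A}.$$
Since $p_j^{-A}$ is an integer at most $2^{j^2}$, these are valid levels. Their ranges of means are disjoint and decrease with $j$.

An arm is a leak arm of level $j$ with probability $p_j\delta_j$, and a toll arm of level $j$ with probability $p_j(1-2\delta_j)$. These add up to $p_j-p_{j+1}$. They therefore define a prior under which an arm's level number is at least $j$ with probability $p_j$.

The event in Lemma 7 has probability $p_j^A\delta_j(1-2\delta_j)^{A-1}$, and $2^{L_j}M_j\le2^{8L_j}$. So there is $c_A>0$ such that, for $T\ge2^{8L_j}$,
$$\mathrm{Regret}(\pi^G,T)\ge c_A\,p_j^A\delta_jN_j\epsilon_jL_j=c_AL_j^{3-1/A}.$$
Taking the largest such $j$ gives $\mathrm{Regret}(\pi^G,T)=\Omega(\log^{3-1/A}T)$.

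Now consider the policy of Lemma 8. Level $j$ is the best level present with probability at most $p_j^A$. The probability that it is the best and has no toll arm is at most $(p_j\delta_j+p_{j+1})^A=2^Ap_j^A/L_j$. Its contribution to the risk is therefore at most
$$L_j^2\Big(\frac{B+2^A}4+CA(B+L_j)^22^{-L_j}\log T\Big).$$
Over the levels with $L_j\le\log_2T$, this sums to $O(\log^2T)$. The remaining levels contribute at most $1$ in total, by the first bound in Lemma 8. The first $A$ periods cost at most $A$. Thus $\mathrm{Opt}(T)=O(\log^2T)$.

Theorem 1, combined with these two estimates, gives the two reverse bounds. ■

### 5.1. Other schedules and optimistic indices

The prior of Theorem 2 does admit a good anytime policy. Use the horizon $h=2^{2^k}$ for $h$ consecutive periods, for $k=0,1,\dots$. By Lemma 2, phase $k$ costs at most $eW_h=O(4^k)$, so the risk is $O(\log^2T)$. This is the exponential doubling studied by Besson and Kaufmann (2018). However, every schedule fails on some prior.

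**Theorem 3.** *For every $A\ge2$ there are $c>0$ and $T_0$ with the following property. For every schedule and every $T\ge T_0$, there are a common prior with rewards in $[0,1]$ and a horizon $T'\in[\sqrt T,T]$ such that $\mathrm{Regret}(\pi^G,T')\ge c$ and*
$$\mathrm{Regret}(\pi^G,T')\ge c\Big(\frac{\log T}{\log\log T}\Big)^{1-1/A}\mathrm{Opt}(T').$$

*Proof.* Let $L=\lfloor(\log_2T)/10\rfloor$, $\beta=L$, $N=2^{3L}$ and $a=1/2$. For large $T$ this is a valid level, with $B=O(\log L)$, $N\epsilon=2^L$, $M\ge\sqrt T$ and $2^LM\le T/2$.

*Case 1: $h_t\le Lt$ for all $t\in[M,T/2]$.* By monotonicity of the schedule, Lemma 7 applies. Use this single level, and make each arm a leak arm with probability $\delta=(B/L)^{1/A}\le1/2$. Lemma 7 gives
$$\mathrm{Regret}(\pi^G,T)\ge2^{-2A-3}\delta N\epsilon L.$$
For large $T$, Lemma 8 gives
$$\mathrm{Opt}(T)\le A+N\epsilon\Big(\frac{B+\delta^AL}4+o(1)\Big)\le N\epsilon B.$$
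The ratio is at least $2^{-2A-3}(L/B)^{1-1/A}$, and we take $T'=T$.

*Case 2: $h_t>Lt$ for some $t\in[M,T/2]$.* Let each arm be *safe* or a *lottery*, with probability $1/2$ each. A safe arm always pays $1/2$. A lottery has a hidden bit $z$, which equals $1$ with probability $1/t$. Each pull pays $z$ with probability $1/L$, and otherwise pays $1/4$ or $3/4$ with equal probability. The mean of a lottery is $1/2+(2z-1)/(2L)$.

Pull every arm once, and then stay with a safe arm if there is one, or with any arm if there is none. After the first $A$ periods, this policy incurs regret only if some lottery has $z=1$. Hence $\mathrm{Opt}(2t)\le A/L+(A/t)(2t/L)=3A/L$.

For a lottery whose bit has not been revealed, stopping at the first reward in $\{0,1/2\}$ gives
$$\mathsf E[(\mu-\tfrac12)\langle\tau\rangle]\ge\frac{h/t-L}{2L}.$$
For an unpulled arm, the same rule gives at least half of this bound. From period $t$ onward, both kinds of arm therefore have index above $1/2$, which is the index of an arm known to be safe.

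With probability at least $2^{-A}/6$, arm 1 is a lottery with $z=0$, its first $L-1$ pulls do not reveal $z$, and all other arms are safe. On this event, from period $t$ until arm 1 has been pulled $L$ times, every pull goes to arm 1 or to an unpulled arm. Since $t\ge L+A$, the regret by period $2t$ is at least $1/2$. So $\mathrm{Regret}(\pi^G,2t)\ge2^{-A}/12$, and the ratio at $T'=2t$ is $\Omega(\log T)$. ■

The same lottery shows that Theorem 1 does not extend to the optimistic indices of Farias and Gutin with a fixed lookahead $K$. Those indices treat the mean as revealed after $K$ further pulls. Take a linear schedule and $T\ge\max(10K,4A)$. Let the bit be paid out with probability $1/T$ per pull, and let $\mathbb P(z=1)=5K/T$. As above, $\mathrm{Opt}(T)\le6AK/T$.

For $h\ge T/2$, making $K$ pulls of an unrevealed lottery has optimistic value, net of retiring at $1/2$, at least $(5K\gamma^Kh/T-K)/(2T)>0$. Its optimistic index therefore exceeds $1/2$, as does that of an unpulled arm. With probability at least $2^{-A}/8$, arm 1 has $z=0$ and stays unrevealed for $T$ pulls while the other arms are safe. The regret is then at least $(T/2-A)/(2T)\ge1/8$. For fixed $A$, the worst-case ratio is thus $\Omega(T/K)$.

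## 6. Conclusions

For a fixed number of arms with a common prior and bounded means, a linear schedule loses a factor $\Theta((\log T)^{1-1/A})$ in the worst case. Of the extra $\log T$ in the bound of Farias and Gutin, a factor $(\log T)^{1/A}$ is due to the analysis and the rest is due to the policy.

Two questions remain. First, for the best schedule chosen in advance, Theorems 1 and 3 leave a gap of $(\log\log T)^{1-1/A}$. Second, our lower bounds use rewards that reveal an arm's type. We do not know the worst-case ratio when rewards are Bernoulli or Gaussian and only the common prior is arbitrary.

## A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 1

Count pulls from state $y_{i,n}$, and let $f(\lambda)=\sup_{\tau\ge0}\mathsf E[(\mu_i-\lambda)\langle\tau\rangle]$. The maximizer $\tau$ in Fact 2 satisfies $\{H<\tau\}=\{Z>\lambda\}$. Averaging over $H$ gives
$$f(\lambda)=h\,\mathsf E[(\mu_i-\lambda)\mathbb 1(Z>\lambda)].$$
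As a supremum of affine functions, $f$ is convex, with subgradient $-\mathsf E\langle\tau\rangle=-h\,\mathbb P(Z>\lambda)$ at $\lambda$. Since $f(1)=0$, integration gives $f(\lambda)=h\,\mathsf E(Z-\lambda)^+$.

Comparing the two expressions, $\mathsf E[(\mu_i-Z)\mathbb 1(Z>\lambda)]=0$ for every real $\lambda$. This proves the first claim. For the second, take $\tau=\infty$ if $m_{i,n}>\lambda$ and $\tau=0$ otherwise, which gives $f(\lambda)\ge h\,\mathsf E(m_{i,n}-\lambda)^+$. ■

### A.2. Proof of Lemma 2

Given the parameters, future rewards are independent of past ones. A policy that discards its data and restarts therefore incurs the same expected regrets as it did the first time.

(a) The first inequality holds because $r_t\ge0$. For the second, let $h'>h$ and $\gamma'=1-1/h'$. Run the $h$-optimal policy for $y$, restarting it after each period independently with probability $1-\gamma/\gamma'$. Discounted by $\gamma'$ from its own start, each run has expected regret $W_h(y)$. The expected discounted number of runs is $1+(\gamma'-\gamma)/(1-\gamma')=h'/h$.

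(b) In state $y(t+1)$, one may ignore the last observation and run the policy that is optimal for $y(t)$.

(c) Restart a near-optimal $T$-period policy every $T$ periods. This gives $W_T\le\mathrm{Opt}(T)/(1-(1-1/T)^T)\le2\,\mathrm{Opt}(T)$. ■

### A.3. Proof of Lemma 3

By Fact 1, the action in period $t$ attains the minimum in Bellman's equation for horizon $h_t$. Hence
$$\mathsf Er_t=\mathsf EW_{h_t}(y(t))-(1-1/h_t)\,\mathsf EW_{h_t}(y(t+1)).$$
Sum over $t$, drop the final negative term, and use $W_{h_{t-1}}\ge(h_{t-1}/h_t)W_{h_t}$. This yields
$$\sum_{t=s}^u\mathsf Er_t\le\mathsf EW_{h_s}(y(s))+\sum_{t=s+1}^u\frac{h_t-h_{t-1}+1}{h_t}\,\mathsf EW_{h_t}(y(t)).$$
By Lemma 2, each expectation on the right is at most $\mathsf EW_{\beta u}(y(s))$. The coefficients in the sum add up to at most $\log(h_u/h_s)+\log(u/s)\le\log\beta+2\log(u/s)$. ■

## B. Results for the Upper Bound

### B.1. Proof of Lemma 4

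Write $b=b_h$ and $\gamma=1-1/h$, and note that $b\ge h/(4A)$. Fix $n\ge b$ and let $Z=Z^{2\beta h}_{1,n}$. Define
$$\sigma=\sum_{j\ge2}\inf\{s\ge0:\nu_h(y_{j,s})\le Z\},$$
with the convention $\gamma^\infty=0$.

**Claim 1:** $\frac h2\,\mathsf E[(\mu^*-\mu_1)\gamma^\sigma]\le U_h-U_{h/2}+hD_h$.

Consider an auxiliary agent who is told $Z$. She plays arms $2,\dots,A$ by the index $\nu_h$ until all their indices are at most $Z$, which takes exactly $\sigma$ pulls. She then pulls arm 1 forever. Let $J_h$ and $J_{h/2}$ be her expected discounted regret at horizons $h$ and $h/2$.

The pair $(\mu_1,Z)$ is independent of the other arms, and $\mathsf E[\mu_1\mid Z]=Z$. Her expected reward is therefore unchanged if arm 1 is replaced by an arm that pays the constant $Z$. In that problem she follows the index rule, so her discounted reward is $h\,\mathsf E\max(Z,Y_h)$ by Fact 1. By Lemma 1 and Jensen's inequality, this is at least $h\,\mathsf E\max(m_{1,b},Y_h)$. Thus $J_h\le U_h+hD_h$.

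Given $(\mu_1,Z)$, her rule is a feasible policy for the problem in which $\mu_1$ is known. Thus $J_{h/2}\ge U_{h/2}$.

Every period contributes a nonnegative amount to $J_h-J_{h/2}$. Keeping only the periods after $\sigma$,
$$J_h-J_{h/2}\ge\mathsf E\Big[(\mu^*-\mu_1)\Big(h\gamma^\sigma-\frac h2(1-2/h)^\sigma\Big)\Big]\ge\frac h2\,\mathsf E[(\mu^*-\mu_1)\gamma^\sigma].$$
This proves Claim 1.

Let $E_{i,n}$ be the event that $\pi^G$ makes pulls number $n+1,\dots,n+b$ of arm $i$ during periods $h,\dots,2h-1$.

**Claim 2:** $\mathsf E[(\mu^*-\mu_1)\mathbb 1(E_{1,n})]\le256\beta A\,\mathsf E[(\mu^*-\mu_1)\gamma^\sigma]$.

Let $H$ be the geometric variable in the definition of $Z$. On $E_{1,n}\cap\{H<b\}$, we have $Z=\nu_{2\beta h}(y_{1,s})$ for a state $y_{1,s}$ from which arm 1 was pulled in some period $t\in[h,2h)$. Since $h\le h_t\le2\beta h$, the state $y_j$ of any other arm in that period satisfies
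$$\nu_h(y_j)\le\nu_{h_t}(y_j)\le\nu_{h_t}(y_{1,s})\le Z.$$
Hence $\sigma\le t\le2h$, and $\gamma^\sigma\ge1/16$. The variable $H$ is independent of the means and of $E_{1,n}$, and
$$\mathbb P(H<b)\ge1-e^{-b/(2\beta h)}\ge\frac b{4\beta h}\ge\frac1{16\beta A}.$$
This proves Claim 2.

Since the prior is common, the two claims give, for every arm $i$ and every $n\ge b$,
$$h\,\mathsf E[(\mu^*-\mu_i)\mathbb 1(E_{i,n})]\le512\beta A\,(U_h-U_{h/2}+hD_h).$$
Arm $\ell$ is pulled at least $h/A\ge2b$ times in the window. So $E_{\ell,n}$ holds for some positive multiple $n<2h$ of $b$. There are at most $8A$ such multiples and $A$ arms. Summing over them proves the lemma. ■

### B.2. Proof of Lemma 5

Let $F$, $P$ and $G$ be the distribution functions of $\mu_1$, $m_{1,b_h}$ and $Z^h_{1,0}$. With all integrals over $[0,1]$, independence and Fact 1 give
$$S(b_h)=\int(P^A-F^A),\qquad\frac{W_h}h=\int(G^A-F^A),\qquad D_h=\int(P-F)G^{A-1}.$$
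Both $m_{1,b_h}$ and $Z^h_{1,0}$ are conditional expectations of $\mu_1$. For any bounded nondecreasing $\phi$, Jensen's inequality applied to an antiderivative of $\phi$ gives
$$\int(P-F)\phi\ge0,\qquad\int(G-F)\phi\ge0.\tag{3}$$
Since $G^A-F^A=(G-F)\sum_{k=0}^{A-1}G^kF^{A-1-k}$, it follows that
$$\int(G-F)G^{A-1}\le W_h/h.\tag{4}$$

Let $\psi(z)=(z^+)^A$, and consider the Taylor remainder
$$R(f,d)=\psi(f+d)-\psi(f)-\psi'(f)d=d^2\int_0^1(1-u)\,\psi''(f+ud)\,du.$$
The function $\psi''(z)=A(A-1)z^{A-2}\mathbb 1(z>0)$ is nondecreasing and positively homogeneous of degree $A-2$. For $f\ge0$ we have $f+u\rho d\le\rho(f+ud)$, so $R(f,\rho d)\le\rho^AR(f,d)$.

Now take $d=P-F$. By (3), $\int\psi'(F)d\ge0$. Therefore
$$\int\big[\psi(F+\rho d)-\psi(F)\big]\le\rho\int\psi'(F)d+\rho^A\int R(F,d)\le\rho^AS(b_h).$$
Convexity gives $\psi(F+\rho d)\ge G^A+AG^{A-1}(F-G+\rho d)$. Subtract $F^A$, integrate, and use (4) to obtain
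$$\rho^AS(b_h)\ge\rho AD_h-(A-1)W_h/h.$$
Rearranging proves the lemma. ■

## C. Results for the Lower Bound

### C.1. Proof of Lemma 6

Once the label is known, (1) gives $\nu_h=a-Ng/4$, where
$$g=\inf_{\tau\ge1}\frac{\mathsf E[x\langle\tau\rangle]}{\mathsf E\langle\tau\rangle}.$$
This ratio can be computed with unnormalized posterior weights. We use the prior probability of $x$ times its likelihood ratio against $x=0$. The lemma follows from two claims.

**Claim 1:** the leak arm has $g\le B\epsilon/(75\max(h,M))$.

The weight of $x=0$ is at least $1/2$. Since the arm is quiet and $xM\le1$, a positive defect $x$ has weight
$$\epsilon(1-x)^n\prod_{s\le n}(1-Nx\xi_s)\le\epsilon\,e^{-xn+x(n+M)/2}\le3\epsilon\,e^{-x(n+M)/2}.$$
Taking $\tau=1$ gives $g\le6\epsilon\sum_xx\le12\epsilon/M\le B\epsilon/(75M)$.

Next, stop at the first alarm. Then $\langle\tau\rangle=h$ when $x=0$, and $\mathsf E[\langle\tau\rangle\mid x]\le\min(h,1/x)$ otherwise. So
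$$g\le\frac{6\epsilon}h\sum_{x>0}\min(hx,1)\,e^{-x(n+M)/2}.$$
The positive defects form a geometric sequence with ratio 2. We split the sum into three parts.

- Those with $x\le1/h$ contribute at most $2$.
- Those with $x\ge2/(n+M)$ contribute at most $\sum_{i\ge0}e^{-2^i}<1$.
- Since $h\le\beta(n+M)$, at most $2+\log_2\beta$ defects lie in between, and each contributes at most $1$.

Hence $g\le6\epsilon(5+\log_2\beta)/h=B\epsilon/(75h)$.

**Claim 2:** the toll arm has $g\ge B\epsilon/(74\max(h,M))$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the future rewards when $x=0$ and $x=1/M$. The divergence $d_{\rm KL}(\mathbb P_0,\mathbb P_1)$ for one pull is
$$-\log(1-1/M)-\tfrac12\log(1-N^2/M^2)\le2/M.$$
Fix $\tau\ge1$ and put $Q_i(s)=\mathbb P_i(\tau>s)$. The event $\{\tau>s\}$ is determined by the first $\min(\tau,s)$ rewards. The chain rule, data processing, and the bound of squared Hellinger distance by divergence give
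$$\Big(\sqrt{Q_0(s)}-\sqrt{Q_1(s)}\Big)^2\le\frac2M\,\mathsf E_0\min(\tau,s).$$
Consequently $Q_0(s)\le2Q_1(s)+(4/M)\sum_{r<s}Q_0(r)$.

Let $\Sigma_i=\sum_{0\le s<M/8}\gamma^sQ_i(s)$. Multiply the last inequality by $\gamma^s$, use $\gamma^s\le\gamma^r$, and sum over $s<M/8$. We get $\Sigma_0\le2\Sigma_1+\Sigma_0/2$, so $\Sigma_0\le4\Sigma_1$. Since $Q_0$ is nonincreasing,
$$\mathsf E_0\langle\tau\rangle\le\frac{\Sigma_0}{1-\gamma^{M/8}}\le4\Big(1+\frac{8h}M\Big)\Sigma_1\le36\max(1,h/M)\,\mathsf E_1\langle\tau\rangle.$$
After one pull without an alarm, the weight of $x=1/M$ lies in $[B\epsilon/2,1]$, and the weight of $x=0$ is at most $1$. Therefore
$$g\ge\frac{B\epsilon/(2M)}{37\max(1,h/M)}=\frac{B\epsilon}{74\max(h,M)}.\qquad■$$

### C.2. Proof of Lemma 7

The first action is independent of the parameters, so we may call the leak arm arm 1. With probability at least $2^{1-A}$, every toll arm has defect zero and hence never sounds an alarm. Condition on this event and on a positive defect $x=1/u$ of arm 1. Here $u$ is an integer in $[M,2^LM]$.

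The increments of $V_n=\sum_{s\le n}(-\xi_s-Nx)$ have mean zero and range 2. By Hoeffding's lemma, $\exp(V_n/(2N)-n/(8N^2))$ is a supermartingale. If the sign condition for being quiet fails at $n$, then $Nx\le1/(4N)$ implies
$$V_n>\frac n{4N}+\frac M{2N},$$
so the supermartingale exceeds $e^{32}$. By the maximal inequality, this happens for some $n$ with probability at most $e^{-32}$. Arm 1 is therefore quiet after each of its first $u$ pulls with probability at least $(1-1/u)^u(1-e^{-32})\ge1/4$.

On this event, suppose that $t\le u$ is the first period in which some toll arm gets a second pull. Arm 1 has then been pulled $n\ge\max(1,t-A)$ times, so $h_t\le\beta\max(t,M)\le\beta(n+M)$. By Lemma 6, arm 1 has a strictly larger index, which is a contradiction.

So arm 1 receives at least $u-A\ge u/2$ of the first $u$ pulls. Each costs $N/(4u)$, for a total of at least $N/8$. Summing over the $L$ positive defects, each of probability $\epsilon$, gives the bound $2^{1-A}\cdot L\epsilon\cdot\frac14\cdot\frac N8$. ■

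### C.3. Proof of Lemma 8

Pull each arm once and retain only the labels. Call the arms of the best level present *contenders*. A best arm is among them, and we pull only contenders from now on. Each period then costs at most $2^{-2L}$, which proves the first bound. If there is only one contender, there is no further regret.

Otherwise proceed in three stages.

1. Choose a contender, a toll arm if possible, and pull it until its alarm sounds.
2. Pull a second contender until its alarm sounds.
3. Run UCB1 on the contenders.

An arm with $x=0$ is a best arm and never sounds an alarm. An arm with $x>0$ costs at most $Nx/4$ per pull and sounds an alarm after $1/x$ pulls on average. Stage 1 therefore costs at most $N\kappa\epsilon/4$ in expectation.

The later stages incur regret only if both chosen arms have positive defects. This has probability at most $(B+L)^2\epsilon^2$. Given the defects, stage 2 costs at most $N/4$.

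For rewards in $[0,1]$ with gaps $\Delta_i$, UCB1 has expected regret at most $\sum_{\Delta_i>0}\big(8\log T/\Delta_i+(1+\pi^2/3)\Delta_i\big)$ (Auer et al. 2002, Theorem 1). Every positive gap between contenders is at least $N2^{-L}/(4M)=2^{-L}/(512N)$. Stages 2 and 3 thus contribute at most
$$(B+L)^2\epsilon^2\cdot CAN2^L\log T=N\epsilon\cdot CA(B+L)^22^{-L}\log T.\qquad■$$
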